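# Matrix denoising with arbitrary Wigner noise: optimal low-degree estimators via series-parallel networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a large symmetric random matrix $S$ from $Y=S+Z+W$, where $S$ and $Z$ are orthogonally invariant or Wishart matrices and $W$ is a Wigner matrix whose entries have an arbitrary law with finite moments. When the whole model is orthogonally invariant, Semerjian [arXiv:2402.16719] showed that the best polynomial estimators of bounded degree approach the spectral denoiser of Bun, Allez, Bouchaud and Potters. We determine the asymptotically optimal error of polynomials of every degree $D$ without assuming that $W$ is invariant. Only the polynomials indexed by series-parallel networks contribute. As $D\to\infty$ the error tends to that of the spectral denoiser with $W$ replaced by a Gaussian noise, whose variance is fixed by equating a classical and a free Fisher information. Under tail and convergence-rate conditions, the formula holds for degrees growing up to order $\log n/\log\log n$, where $n$ is the matrix size. We also give an explicit model in which this error is positive although $Y$ determines $S$ exactly.

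## I. Introduction

Suppose that a real symmetric matrix $S$ of large size $n$, whose rank is proportional to $n$, is observed through an additive noise. If neither the signal nor the noise has a preferred basis, it is natural to keep the eigenvectors of the observation and to correct its eigenvalues. The best such correction was computed by Bun, Allez, Bouchaud and Potters (BABP) [1], and its Bayes-optimality for Gaussian noise was studied in [2, 3]. Semerjian [4] treated general orthogonally invariant signals and noises. He showed that the smallest error of polynomial estimators of degree $D$ tends to the BABP error when $n\to\infty$ and then $D\to\infty$.

This theorem excludes every noise with independent entries except the Gaussian one. For a non-Gaussian Wigner noise only the permutation symmetry survives, and the candidate estimators are indexed by all multigraphs. For symmetric entry laws, [4] solves the case $D=2$ and partly treats $D=3$. It then asks whether the matrix powers $(Y^p)_{ij}$ and the entrywise powers $Y_{ij}^p$ are the only useful terms at higher degree.

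Two recent works address this setting from the algorithmic side. He, Chen, Ma, Zhang and Yuan [5] considered, for rectangular matrices, an orthogonal approximate message passing algorithm (OAMP, see [6]) that alternates spectral and entrywise denoising. They conjectured a recursion for its error. Yun and Dudeja [7], extending a Gaussian equivalence of Speicher and Wendel [8], proved the corresponding predictions for the first three denoising steps, for symmetric matrices and general entrywise channels. These results concern particular estimators. To our knowledge the optimal error among all polynomials of a given degree was not known beyond the cases of [4].

We compute this error at every degree, for a noise that is the sum of an invariant matrix and an arbitrary Wigner matrix. Its large $D$ limit is governed by the symmetric version of the recursion of [5]. The fixed point of that recursion is therefore both attained by low-degree polynomials and a lower bound for all of them. The question of [4] has a negative answer: matrix products and entrywise products have to be nested. As a by-product, the result is the same for Gaussian and non-Gaussian Wishart signals, which is the weak universality conjectured in [4].

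The general plan follows Montanari and Wein [9], who showed that only trees matter in rank-one estimation. It consists in proving that the Gram matrix of a suitable basis is non-degenerate and asymptotically block diagonal, a route also proposed in [4]. Cumulant expansions for low-degree estimation go back to [10], and graph expansions for invariant models are developed in [11, 12]. The link between cycles of matrix elements and free cumulants is known [13, 14, 8], as are the classical and free Appell polynomials that we use [15, 16]. The new ingredient is a power counting for graph polynomials that are Wick-ordered with respect to the law of $Y$ itself. It isolates the series-parallel networks. Their series compositions obey the rules of free probability, and their parallel compositions those of classical probability.

Section II states the results, and Sec. III introduces the basis of polynomials. The limits of large $n$ and large $D$ are taken in Secs. IV and V. Section VI derives the consequences and Sec. VII concludes. Two technical estimates are proved in the Appendices.

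## II. Main results

### A. Assumptions

The matrices $S,Z,W$ are independent, real, symmetric and of size $n$. We observe
$$Y=X+W,\qquad X=S+Z .$$
Lower-case letters denote entries multiplied by $\sqrt n$, as in $y_{ij}=\sqrt n\,Y_{ij}$, and $\operatorname{tr}=\frac1n\operatorname{Tr}$. Each matrix $M\in\{S,Z\}$ is of one of the following two kinds, and $Z=0$ is also allowed.

* **Invariant.** The law of $M$ is invariant under orthogonal conjugation. There is a compactly supported law $\mu_M$, not a point mass, such that for all integers $p,q\ge1$
$$\mathbb E\operatorname{tr}M^p\to\int\lambda^p\mu_M(d\lambda),\qquad \sup_n\mathbb E\,|\operatorname{Tr}M^p-\mathbb E\operatorname{Tr}M^p|^q<\infty. \tag{1}$$
The second condition is weaker than the central limit theorem assumed in [4].
* **Wishart.** $M=(nr)^{-1/2}\,\Xi\Xi^T-\sqrt{r/n}\,\mathbb 1$, with $n/r\to\alpha\in(0,\infty)$. The entries $\xi_{ia}$ of the $n\times r$ matrix $\Xi$ are i.i.d. with a fixed law of mean zero, unit variance and finite moments. The limit spectral law $\mu_M$ has free cumulants $\alpha^{k/2-1}$ for $k\ge2$.

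We write $\kappa_{M,k}$ for the free cumulants of $\mu_M$, and $\kappa_k=\kappa_{S,k}+\kappa_{Z,k}$.

The variables $(w_{ij})_{i\le j}$ are independent, with law $\nu$ for $i<j$ and $\nu_{\rm d}$ for $i=j$. Both laws are fixed and centered, with finite moments and positive variance. They need not be symmetric or have a density. We denote by $c_k$ the classical cumulants of $\nu$, and set $\Delta=c_2$.

Let $\mathrm{MMSE}^{(n,D)}$ be the minimum of $\mathbb E\operatorname{tr}(S-\widehat S(Y))^2$ over the estimators whose entries are polynomials of degree at most $D$ in the entries of $Y$. For growing degrees only, we use one more condition.

**(R)** The laws $\nu$ and $\nu_{\rm d}$ have a finite exponential moment, and there are $L_0,\delta>0$ with the following properties. For each Wishart matrix of the model, $\xi_{11}$ has a finite exponential moment and $|n/r-\alpha|=O(n^{-\delta})$. For each invariant one, with probability tending to one, $\|M\|_{\rm op}\le L_0$ and the empirical spectral law is within Wasserstein distance $n^{-\delta}$ of $\mu_M$.

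### B. The effective noise level

Let $\mathcal N_v$ and $\mathrm{sc}_\sigma$ be the centered Gaussian and semicircular laws with variances $v$ and $\sigma$, and put $\mu_\sigma=\mu_S\boxplus\mu_Z\boxplus\mathrm{sc}_\sigma$. Take free variables $S,Z,B$ with laws $\mu_S,\mu_Z,\mathrm{sc}_1$ under a trace $\tau$, and define
$$\mathcal E(\sigma)=\inf_q\ \tau\big[(S-q(S+Z+\sqrt\sigma B))^2\big]. \tag{2}$$
Here and below $q$ runs over real polynomials. By [4], this is the error of the BABP denoiser for an invariant noise with spectrum $\mu_Z\boxplus\mathrm{sc}_\sigma$.

Define the classical and free Fisher informations by
$$\frac1{I(\rho)}=\inf\Big\{\int q^2d\rho:\int q'd\rho=1\Big\},\qquad
\frac1{\Phi(\mu)}=\inf\Big\{\int q^2d\mu:\iint\partial q\,d\mu^{\otimes2}=1\Big\}, \tag{3}$$
where $\partial q(\lambda,\lambda')=(q(\lambda)-q(\lambda'))/(\lambda-\lambda')$.

If $\nu$ has an exponential moment and $v>0$, polynomials are dense in $L^2(\nu*\mathcal N_v)$, and $I(\nu*\mathcal N_v)$ is the usual Fisher information. For $\sigma>0$, the law $\mu_\sigma$ has a bounded density $\varrho$, and its Cauchy transform $g$ extends continuously to the real axis [17]. The classical formulas [18] then give
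$$\Phi(\mu_\sigma)=4\int(\operatorname{Re}g)^2d\mu_\sigma=\frac{4\pi^2}3\int\varrho^3=\int|g|^2d\mu_\sigma. \tag{4}$$

For $v,\sigma\ge0$ set
$$F(v)=\frac1{I(\nu*\mathcal N_v)}-v,\qquad \Psi(\sigma)=\frac1{\Phi(\mu_\sigma)}-\sigma,$$
and consider the recursion
$$v_0=\kappa_2,\quad\sigma_0=\Delta,\qquad v_{t+1}=\Psi(\sigma_t),\quad\sigma_{t+1}=F(v_t). \tag{5}$$
Up to notation and the order of the updates, this is the symmetric analogue of the state evolution of [5].

By Lemma 6, $F$ and $\Psi$ are non-decreasing and right-continuous, with values in $[0,\Delta]$ and $[0,\kappa_2]$. Hence $(v_t,\sigma_t)$ decreases to the largest solution $(v_*,\sigma_*)$ of $v=\Psi(\sigma)$, $\sigma=F(v)$. Unless this solution is $(0,0)$, it satisfies
$$I(\nu*\mathcal N_{v_*})=\Phi(\mu_{\sigma_*})=\frac1{v_*+\sigma_*}.$$

### C. Optimal polynomial estimators

**Theorem 1.** *For every $D$, the limit $\mathrm{MMSE}^{(D)}=\lim_{n\to\infty}\mathrm{MMSE}^{(n,D)}$ exists and depends only on $(\kappa_{S,k},\kappa_{Z,k},c_k)_{2\le k\le2D}$. It is attained by a fixed linear combination of the polynomials (9) indexed by series-parallel networks with at most $D$ edges. Moreover*
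$$\lim_{D\to\infty}\mathrm{MMSE}^{(D)}=\mathcal E(\sigma_*). \tag{6}$$
*If $Z=0$, this equals $v_*\sigma_*/(v_*+\sigma_*)$, with the convention $0/0=0$.*

For Gaussian $\nu$ one has $F\equiv\Delta$, so that $\sigma_*=\Delta$ and (6) is the BABP error. The formula also holds for invariant $S,Z$ and $W=0$, with $\sigma_*=0$ (see the end of Sec. V C). The theorem of [4] corresponds to these two cases.

**Theorem 2.** *Assume (R). There is $\gamma>0$ such that $\mathrm{MMSE}^{(n,D_n)}\to\mathcal E(\sigma_*)$ for every sequence $D_n\to\infty$ with $D_n\le\gamma\log n/\log\log n$.*

### D. Consequences

**Corollary 3.** *Suppose that $\nu$ is not Gaussian.*

*(a) One has $\mathcal E(\sigma_*)<\mathcal E(\Delta)$, so polynomials of bounded degree strictly improve on the BABP error.*

*(b) Suppose also that $Z=0$ and that $\mu_S$ is not semicircular. Consider the estimators whose off-diagonal entries are linear combinations of $1$, $(Y^p)_{ij}$ and $Y_{ij}^p$ with $p\le D$. For every $D$, their asymptotic error is at least $v_1\sigma_1/(v_1+\sigma_1)$, which is strictly larger than $\mathcal E(\sigma_*)$.*

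The next result shows that the limits in $n$ and $D$ cannot be exchanged in general, even for an orthogonally invariant signal.

**Theorem 4.** *Let $S$ be Wishart with Gaussian factors, let $Z=0$, and let $\nu=\nu_{\rm d}$ be uniform on $\{\pm\sqrt\Delta\}$. Suppose that $\alpha>1$ and $2\sqrt{\alpha/7}+\sqrt\Delta\le1$. Then $S$ is almost surely a function of $Y$ for all large $n$, whereas $\mathcal E(\sigma_*)\ge3\Delta/7$.*

For instance, one can take $\alpha=1.1$ and $\Delta=0.04$.

## III. Polynomial estimators and Wick products

### A. Wick products

Let $(\eta_a)$ be a finite family of random variables with finite moments, repetitions being allowed, and let $\mathcal K(t)$ be its formal cumulant generating series. The Wick product ${:}\eta_A{:}$ is the coefficient of $\prod_{a\in A}t_a$ in $\exp(\sum_at_a\eta_a-\mathcal K(t))$ [15]. It is multilinear in the variables, and
$$\prod_{a\in A}\eta_a=\sum_{A'\subset A}{:}\eta_{A'}{:}\ \ \mathbb E\prod_{a\in A\setminus A'}\eta_a . \tag{7}$$
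The product of two generating series has expectation $\exp(\mathcal K(t+t')-\mathcal K(t)-\mathcal K(t'))$. Therefore
$$\mathbb E\big[{:}\eta_A{:}\ {:}\eta_{A'}{:}\big]=\sum_\pi\prod_{\beta\in\pi}\operatorname{cum}(\eta_a,\ a\in\beta), \tag{8}$$
where $\pi$ runs over the partitions of $A\sqcup A'$ in which every block meets both $A$ and $A'$.

### B. Networks

A *network* $G$ is a finite multigraph, loops allowed, with two distinguished vertices $1$ and $2$ called terminals. The other vertices are called inner, and none of them is isolated. Let $|G|$ be the number of edges and $\iota(G)$ the number of inner vertices. Isomorphisms act on vertices and edges and fix each terminal. Define
$$b_G=n^{-\iota(G)/2}\sum_\phi\ {:}\prod_{f\in G}y_{\phi(f)}{:}\,, \tag{9}$$
where $f$ runs over the edges, and $\phi$ over the injections of the vertices into $[n]$ that fix $1$ and $2$. The network without edges gives $b_G=1$.

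We also use *coloured* networks. Each of their edges carries one of the letters $s,z,w,x,y$, which replaces $y$ in the corresponding factor of (9). Networks are uncoloured unless stated otherwise.

The diagonal of $S$ can be estimated by its mean, at a cost $\operatorname{Var}S_{11}=O(1/n)$ by Lemma 1(b) below. Permutation invariance thus gives
$$\mathrm{MMSE}^{(n,D)}=\min_{\deg P\le D}\mathbb E(s_{12}-P(y))^2+O(1/n). \tag{10}$$
By convexity, $P$ can be averaged over the permutations that fix $1$ and $2$. By (7), the Wick monomials of degree at most $D$ form a basis of the polynomials of degree at most $D$, and these permutations permute them. The $b_G$ are multiples of the orbit sums. We may therefore take $P=\sum_{|G|\le D}t_Gb_G$, with one network in each isomorphism class.

One special case must be set aside. For invariant $M$, the entry $M_{12}$ has the law of $(M_{11}-M_{22})/2$, so that $\operatorname{Var}m_{11}\ge\operatorname{Var}m_{12}\to\kappa_{M,2}>0$. For Wishart $M$, one has $\operatorname{Var}m_{11}=\mathbb E\xi_{11}^4-1$. Hence either $\liminf\operatorname{Var}x_{11}>0$, or $X$ has zero diagonal. In the second case the diagonal of $Y$ is independent of everything else and can be averaged out of $P$. We then use only networks without loops.

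### C. Cumulants of the matrix elements

For a multigraph $\beta$ with vertices in $[n]$, none of them isolated, let $\operatorname{cum}_M(\beta)$ be the joint cumulant of the variables $m_f=\sqrt n\,M_f$, $f\in\beta$. The following estimates are proved in Appendix A.

**Lemma 1.** *Let $M$ be invariant or Wishart, and fix $D$. There are constants $L_k$ and a sequence $\varepsilon_n\to0$ such that, for large $n$ and every $\beta$ with $2\le k\le2D$ edges:*

*(a) $\operatorname{cum}_M(\beta)=0$ if $\beta$ has a vertex of degree one;*

*(b) $|\operatorname{cum}_M(\beta)|\le L_kn^{1-k/2}$, and $|\operatorname{cum}_M(\beta)|\le L_kn^{-k/2}$ if $\beta$ is disconnected;*

*(c) $|n^{k/2-1}\operatorname{cum}_M(\beta)-\kappa_{M,k}|\le L_k\varepsilon_n$ if $\beta$ is a simple cycle (a double edge when $k=2$).*

*Under (R), these statements hold whenever $4k^2\le n$, with $L_k=(Lk)^{Lk}$ for a constant $L$ and with $\varepsilon_n=n^{-\min(\delta,1/2)}$. For invariant $M$ this version is understood conditionally on the spectrum, uniformly over the spectra described in (R).*

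We take $\varepsilon_n\ge n^{-1/2}$. We also enlarge $L_k\ge1$ so that it bounds $|\kappa_{S,k}|$, $|\kappa_{Z,k}|$ and the $k$-th cumulants of $\nu$ and $\nu_{\rm d}$. Under (R) this preserves the form of $L_k$.

To treat Theorems 1 and 2 together, we write $Q$ for a positive quantity that depends on $D$ but not on $n$, and that may change from line to line. **When $L_k=(Lk)^{Lk}$, every $Q$ below is at most $(CD)^{CD}$, with $C$ independent of $D$.** Bounds of this form hold for the number of networks with at most $D$ edges, for the number of matchings defined in the next section, and for products $\prod_iL_{k_i}$ with $\sum_ik_i\le2D$.

## IV. The large $n$ limit

### A. Power counting

Let $G,G'$ be coloured networks with at most $D$ edges. A *matching* between them consists of three choices.

1. Identify the corresponding terminals, and identify some inner vertices of $G$ one-to-one with inner vertices of $G'$. The identified vertices, terminals included, are *shared*. The others are *private*.
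2. Partition the edges of $G\sqcup G'$ into blocks, each of which meets both networks.
3. Give each block a type $s$, $z$ or $w$. This type must be a summand of the colour of each of its edges, where $x=s+z$ and $y=s+z+w$.

Blocks of type $s$ or $z$ are called *structured*. If a block $\beta$ has type $m$ and contains $p(\beta)$ private vertices, its weight is
$$\omega(\beta)=n^{p(\beta)/2}\operatorname{cum}_M(\beta).$$

A *lasso* based at a vertex $o$ is a cycle, of any length $\ge1$, joined to $o$ by a path, possibly of length zero. A matching is *tight* if every private vertex lies in exactly one block, and every block has one of the following forms.

* (T1) A block of type $w$ whose edges all join the same two distinct vertices.
* (T2) A structured block that is a simple cycle with exactly two shared vertices, made of a path of $G$ and a path of $G'$ between them.
* (T3) A block of type $w$ made of loops at one vertex, or a structured block made of a lasso of $G$ and a lasso of $G'$ whose common base is its only shared vertex.
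* (T4) A structured block with no shared vertex.

**Lemma 2.** *Every block with $k$ edges satisfies $|\omega(\beta)|\le L_k$, and*
$$\mathbb E[b_Gb_{G'}]=\sum_{\text{tight matchings}}\ \prod_\beta\omega(\beta)+O(Qn^{-1/2}). \tag{11}$$
*In particular $|\mathbb E[b_Gb_{G'}]|\le Q$.*

*Proof.* Insert (9), group the pairs of injections according to their coincidences, and apply (8). Mixed cumulants of the independent matrices $S,Z,W$ vanish, so the result is a sum over matchings.

Suppose that a matching has $u$ private vertices. The number of pairs of injections, multiplied by the two normalizations, is $n^{u/2}(1+O(D^2/n))$. The matching therefore contributes
$$(1+O(D^2/n))\ n^{(u-\sum_\beta p(\beta))/2}\prod_\beta\omega(\beta).$$
Every private vertex lies in some block. The explicit power of $n$ is thus $1$ if each lies in exactly one block, and at most $n^{-1/2}$ otherwise.

A block of type $w$ with non-zero cumulant involves a single entry of $W$. Its vertices are then shared, it has form (T1) or (T3), and its weight is a cumulant of $\nu$ or $\nu_{\rm d}$.

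Now take a structured block with non-zero cumulant, $k$ edges and $p$ private vertices. By Lemma 1(a) all its degrees are at least two, so it has at most $k$ vertices. If it is connected, it contains a shared vertex, because it meets both networks. There are three cases.

* *It is disconnected.* Then $|\omega|\le L_kn^{(p-k)/2}$ and $p\le k$. Equality forces (T4).
* *It is connected, with at least two shared vertices.* Then $|\omega|\le L_kn^{(p+2-k)/2}$ and $p+2\le k$. Equality forces a simple cycle with exactly two shared vertices. Each of the two arcs between them has a private interior, and so belongs to a single network. This is (T2).
* *It is connected, with exactly one shared vertex $o$.* Its parts in $G$ and in $G'$ are connected and contain $o$. If part $i$ has $k_i$ edges and $p_i$ private vertices, summing degrees gives $2k_i\ge2p_i+1$, hence $k_i\ge p_i+1$. Again $p+2\le k$ and $|\omega|\le L_kn^{(p+2-k)/2}$. At equality each part has exactly one cycle, and no vertex of degree one except possibly $o$. This is (T3).

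So all weights are bounded by $L_k$, and each matching that is not tight loses a factor $n^{-1/2}$. ∎

### B. Non-degeneracy of the Gram matrix

A combination of the $b_G$ whose norm tends to zero could carry information once rescaled. We now exclude this, even when $\nu$ and the limit spectra have finite supports.

**Lemma 3.** *For $n\ge Q$, every $P=\sum_{|G|\le D}t_Gb_G$ satisfies $\max_G|t_G|\le Q\,(\mathbb EP^2)^{1/2}$.*

*Proof.* Given a network $H$, define a coloured network $\widetilde H$ as follows. In each class of edges with the same endpoints, colour one edge $w$ and the others $x$.

Consider a tight matching of some $G$ with $\widetilde H$. Every inner vertex of $\widetilde H$ touches a $w$-edge, and is therefore shared. Form (T4) is then impossible. In (T2) and (T3), the path or lasso of $\widetilde H$ has no private vertex, so it is a single edge. A block of type $w$ also contains only one edge of $\widetilde H$, by the choice of colours.

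Thus $G$ is obtained from $H$ by replacing each edge $f$ with a piece of $1+j_f$ edges, where $j_f\ge0$:

* a $w$-edge is replaced by $1+j_f$ copies of itself;
* an $x$-edge that is not a loop is replaced by a path;
* an $x$-loop is replaced by a lasso.

For a given $j_f$ there are at most $j_f+1$ possible shapes. Call a choice $R$ of all the shapes a *recipe*. Write $H[R]$ for the resulting network and $j(R)=\sum_fj_f$.

After summing over the types $s$ and $z$, the weight of a block depends only on the shape of its piece, and is at most $2L_{j_f+2}$ in absolute value. For $j_f=0$ it is the variance of $w_{12}$, $w_{11}$, $x_{12}$ or $x_{11}$. By Sec. III B, it is then at least a constant $\omega_0\in(0,1]$. Let $\omega(R)$ be the product of the block weights.

Every matching with recipe $R$ is induced by an isomorphism $G\to H[R]$. Their number, types aside, is thus $\theta_R|\operatorname{Aut}G|$ with $0\le\theta_R\le1$. For the trivial recipe $R_0$, distinct isomorphisms give distinct matchings, so $\theta_{R_0}=1$. Put $\hat t_G=|\operatorname{Aut}G|\,t_G$, with $\hat t_G=0$ if $|G|>D$. Lemma 2 gives
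$$\mathbb E[P\,b_{\widetilde H}]=\sum_R\theta_R\,\omega(R)\,\hat t_{H[R]}+O\big(Qn^{-1/2}\max_G|t_G|\big). \tag{12}$$

Choose $\Lambda\ge1$ such that
$$\sum_{j=1}^{D-1}(j+1)\frac{2L_{j+2}}{\omega_0}\Lambda^{-j}\le\frac1{3D}.$$
If $L_k=(Lk)^{Lk}$, then $L_{j+2}\le(L(D+1))^{3Lj}$ in this sum, so one can take $\Lambda\le(CD)^C$.

Now choose $H$ to maximize $|\hat t_H|\Lambda^{|H|}$. Then
$$|\hat t_{H[R]}|\le\Lambda^{-j(R)}|\hat t_H|,\qquad |\hat t_H|\ge\Lambda^{-D}\max_G|t_G|.$$
The resulting bound on the sum over recipes factorizes over the edges of $H$. The non-trivial recipes therefore contribute to (12) at most
$$\big[(1+\tfrac1{3D})^D-1\big]\,\omega(R_0)|\hat t_H|\le\tfrac12\,\omega(R_0)|\hat t_H|.$$
It follows that
$$|\mathbb E[P\,b_{\widetilde H}]|\ge\big(\tfrac12\omega_0^D\Lambda^{-D}-Qn^{-1/2}\big)\max_G|t_G|.$$
Since $\mathbb Eb_{\widetilde H}^2\le Q$, the Cauchy–Schwarz inequality concludes the proof. ∎

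### C. Irrelevance of the terms that are not series-parallel

The *series composition* $G_1G_2$ identifies terminal 2 of $G_1$ with terminal 1 of $G_2$, and makes this vertex inner. The *parallel composition* $G_1\|G_2$ identifies the corresponding terminals. A network is *series-parallel* (SP) if it can be built with these operations from the single edge $\mathsf y$ between the terminals. We call $\mathsf y\|\cdots\|\mathsf y$ a *bundle*.

An SP network other than $\mathsf y$ is of exactly one of two kinds:

* a *series* network $G_1\cdots G_k$, with $k\ge2$ and non-series factors, obtained by cutting at all the vertices that separate the terminals;
* a *parallel* network $G_1\|\cdots\|G_k$, with $k\ge2$ and non-parallel components, which are the classes of edges connected through inner vertices.

By induction, every edge of an SP network lies on a self-avoiding path between the terminals.

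We also need the fact that subdividing or doubling an edge neither creates nor destroys the SP property. That it is preserved is clear. Conversely, decompose an SP network recursively as above. An inner vertex of degree two is the junction of two consecutive factors at some stage. These factors are single edges, since the terminals of a parallel network have degree at least two, and they can be merged. Two edges with the same endpoints are separated at some stage. This stage is a parallel composition in which each of them is a whole component, so one can be deleted.

**Lemma 4.** *If $G'$ is a coloured SP network, a tight matching of $G$ with $G'$ has only blocks (T1) and (T2). Such a matching exists only if $G$ is SP.*

*Proof.* Take an edge of $G'$ in a block $\beta$, and a self-avoiding path of $G'$ between the terminals that uses this edge. Follow the path in both directions. At a private vertex it stays in $\beta$, so it reaches two distinct shared vertices of $\beta$. This excludes (T3) and (T4).

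Define the *core* of the matching as the network whose vertices are the shared vertices, with one edge for each block. Both $G$ and $G'$ are obtained from the core by replacing its structured edges with paths and its $w$-edges with bundles. Hence the core is SP, and so is $G$. ∎

Let $\mathcal V$ be the vector space whose basis is the set of SP networks. It decomposes as
$$\mathcal V=\mathbb R\mathsf y\oplus\mathcal V_{\rm ser}\oplus\mathcal V_{\rm par}.$$
Let $\mathcal V_D$ be the span of the SP networks with at most $D$ edges. We adjoin the coloured single edges $\mathsf s,\mathsf z,\mathsf w$, with $\mathsf x=\mathsf s+\mathsf z$ and $\mathsf y=\mathsf x+\mathsf w$.

Define $\langle G,G'\rangle$ as the sum over tight matchings in which a block with $k$ edges has weight $\kappa_{S,k}$, $\kappa_{Z,k}$ or $c_k$, according to its type. For SP $G'$, Lemmas 1(c), 2 and 4 give
$$\mathbb E[b_Gb_{G'}]=\begin{cases}\langle G,G'\rangle+O(Q\varepsilon_n)&\text{if }G\text{ is SP},\\ O(Q\varepsilon_n)&\text{otherwise}.\end{cases} \tag{13}$$
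As a limit of Gram forms, $\langle\cdot,\cdot\rangle$ is positive semi-definite. We write $d(a,U)=\inf_{u\in U}\langle a-u,a-u\rangle$ for the *squared* distance from a vector $a$ to a subspace $U$.

Let $P$ be a minimizer in (10). It is an orthogonal projection of $s_{12}=b_{\mathsf s}$, so $\mathbb EP^2\le\mathbb Es_{12}^2$. By Lemma 3 its coefficients are bounded by $Q$. Split it into its SP part $P_1$ and the remainder $P_2$. Then (13) gives, for $n\ge Q$,
$$\mathbb E(s_{12}-P)^2\ge\mathbb E(s_{12}-P_1)^2-2\,\mathbb E[(s_{12}-P_1)P_2]\ge d(\mathsf s,\mathcal V_D)-Q\varepsilon_n. \tag{14}$$
For fixed $D$, a vector of $\mathcal V_D$ that realizes the distance gives the matching upper bound. Therefore
$$\mathrm{MMSE}^{(D)}=d(\mathsf s,\mathcal V_D). \tag{15}$$
This proves the statements of Theorem 1 that concern a fixed degree.

As an illustration, let $\nu$ be symmetric. All blocks with non-zero weight then have even degrees. Networks in which some terminal has even degree are thus orthogonal to the other networks and to $\mathsf s$. At $D=3$ there remain $\mathsf y$, $\mathsf{yy}$, $\mathsf{yyy}$ and $\mathsf y\|\mathsf y\|\mathsf y$. These correspond to the four terms retained, without a complete proof, in [4, Sec. V E].

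## V. The large $D$ limit

### A. Composition rules

Extend the two compositions multilinearly to $\mathcal V$, and let $\chi(a)$ be the coefficient of $\mathsf y$ in $a\in\mathcal V$.

**Lemma 5.** *(a) The vectors $\mathsf s,\mathsf z$ and the space $\mathcal V_{\rm ser}$ are orthogonal to $\mathsf w$ and to $\mathcal V_{\rm par}$.*

*(b) Let $k,l\ge1$ and $a_i,a'_j\in\mathbb R\mathsf y\oplus\mathcal V_{\rm par}$. Then $\langle\mathsf s,a_1\cdots a_k\rangle=\kappa_{S,k+1}\prod_i\chi(a_i)$, and likewise for $\mathsf z$. Moreover*
$$\langle a_1\cdots a_k,\ a'_1\cdots a'_l\rangle=\sum\prod_h\Omega(J_h,J'_h). \tag{16}$$
*The sum is over the divisions of $[k]$ and $[l]$ into the same number of non-empty consecutive intervals $J_1,J_2,\dots$ and $J'_1,J'_2,\dots$, and*
$$\Omega(J,J')=\begin{cases}\langle a_i,a'_j\rangle&\text{if }J=\{i\},\ J'=\{j\},\\ \kappa_{|J|+|J'|}\prod_{i\in J}\chi(a_i)\prod_{j\in J'}\chi(a'_j)&\text{otherwise}.\end{cases}$$

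*(c) Let $a_i,a'_j\in\mathbb R\mathsf y\oplus\mathcal V_{\rm ser}$. Then $\langle\mathsf w,a_1\|\cdots\|a_k\rangle=c_{k+1}\prod_i\chi(a_i)$. Formula (16) holds for the parallel compositions, with $c$ in place of $\kappa$ in $\Omega$. The sum is then over the partitions of $[k]\sqcup[l]$ into blocks $J_h\sqcup J'_h$ with both parts non-empty.*

*Proof.* If one side of a tight matching is $\mathsf s$, $\mathsf z$ or a series network, the core is a structured edge or a series network. If one side is $\mathsf w$ or a parallel network, the core is a $w$-edge or a parallel network. These possibilities are disjoint, which proves (a).

A matching with $\mathsf s$ or $\mathsf z$ has a single block, and the other network must be a path. With $\mathsf w$ it must be a bundle. This gives the linear formulas.

For (16), multilinearity lets us assume that the $a_i$ and $a'_j$ are networks. Split the core into its non-series factors. A factor that is a structured edge expands, on each side, into a run of consecutive factors equal to $\mathsf y$. Any other factor expands into a single non-series network on each side. By uniqueness of the series decomposition, this defines the intervals $J_h,J'_h$.

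A pair of singletons carries an arbitrary tight matching of $a_i$ with $a'_j$, whose core is automatically non-series. Any other pair carries one structured block, with total weight $\kappa_{|J|+|J'|}$. Conversely, such data concatenate into a unique tight matching, and the weights multiply. This proves (b).

For (c), split the core into its non-parallel components. A $w$-edge expands, on each side, into a set of components equal to $\mathsf y$. Any other component expands into one non-parallel network on each side. The same bijection applies, with subsets in place of intervals. ∎

### B. Free and classical Appell polynomials

Define two infinite matrices through their generating series:
$$\mathcal M_\sigma=\sum_{k,l\ge0}\mathcal M_{\sigma;kl}\,\zeta^k\zeta'^l=\Big[1-\sigma\zeta\zeta'-\sum_{k,l\ge1}\kappa_{k+l}\zeta^k\zeta'^l\Big]^{-1},$$
$$\mathcal C_v=\sum_{k,l\ge0}\mathcal C_{v;kl}\frac{\zeta^k\zeta'^l}{k!\,l!}=\exp\Big[v\zeta\zeta'+\sum_{k,l\ge1}c_{k+l}\frac{\zeta^k\zeta'^l}{k!\,l!}\Big].$$

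**Lemma 6.** *With infima over finitely supported real sequences $t$,*
$$\mathcal E(\sigma)=\inf_t\Big\{\kappa_{S,2}-2\sum_{k\ge1}t_k\kappa_{S,k+1}+\sum_{k,l\ge1}t_kt_l\mathcal M_{\sigma;kl}\Big\}, \tag{17}$$
$$\Psi(\sigma)=\inf_t\Big\{\kappa_2-2\sum_{k\ge2}t_k\kappa_{k+1}+\sum_{k,l\ge2}t_kt_l\mathcal M_{\sigma;kl}\Big\}, \tag{18}$$
$$F(v)=\inf_t\Big\{\Delta-2\sum_{k\ge2}t_kc_{k+1}+\sum_{k,l\ge2}t_kt_l\,\mathcal C_{v;kl}\Big\}. \tag{19}$$
*These functions are non-negative, non-decreasing and right-continuous, and $F(v)>0$ for $v>0$. The function $\mathcal E$ is strictly increasing. So is $\Psi$ if $\kappa_k\ne0$ for some $k\ge3$.*

*Proof.* Let $g$ and $R$ be the Cauchy and $R$-transforms of $\mu_\sigma$. Put $K(\zeta)=1/\zeta+R(\zeta)$, so that $g(K(\zeta))=\zeta$. The free Appell polynomials $A_k$ [16] are monic of degree $k$, and are defined by
$$A(\lambda,\zeta)=\sum_{k\ge0}A_k(\lambda)\zeta^k=\frac1{\zeta\,(K(\zeta)-\lambda)}.$$
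Then $\int A\,d\mu_\sigma=1$, so $A_k$ is centered for $k\ge1$. The resolvent identity gives
$$\int A(\lambda,\zeta)A(\lambda,\zeta')\,\mu_\sigma(d\lambda)=\frac{\zeta-\zeta'}{\zeta\zeta'(K(\zeta')-K(\zeta))}=\Big[1-\zeta\zeta'\frac{R(\zeta)-R(\zeta')}{\zeta-\zeta'}\Big]^{-1}=\mathcal M_\sigma.$$

Let $T=S+Z+\sqrt\sigma B$. Expand $\tau[ST^p]$ in free cumulants and isolate the block that contains $S$, as in [4, Sec. IV B 3]. This gives
$$\tau[S(\lambda-T)^{-1}]=\sum_{m\ge1}\kappa_{S,m}\,g(\lambda)^m.$$
At $\lambda=K(\zeta)$ it reads $\tau[SA_k(T)]=\kappa_{S,k+1}$. Expanding the polynomial $q$ of (2) in the $A_k$ proves (17).

Next, $\partial A(\lambda,\lambda';\zeta)=\zeta A(\lambda,\zeta)A(\lambda',\zeta)$, so that $\iint\partial A_k\,d\mu_\sigma^{\otimes2}=\delta_{k1}$. The constraint in (3) therefore fixes the coefficient of $A_1$ to be one. Since $\mathcal M_{\sigma;11}=\kappa_2+\sigma$ and $\mathcal M_{\sigma;1k}=\kappa_{k+1}$ for $k\ge2$, we obtain (18).

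For (19), let $\eta$ be the sum of $w\sim\nu$ and an independent variable of law $\mathcal N_v$. By (8), the polynomials ${:}\eta^k{:}$ have Gram matrix $\mathcal C_v$. Their derivatives $k\,{:}\eta^{k-1}{:}$ have mean $\delta_{k1}$, and the same argument applies. The expression in braces in (19) also equals $\mathbb E(w-\sum_{k\ge2}t_k\,{:}\eta^k{:})^2$. Hence $F(v)\ge\mathbb E\operatorname{Var}(w\mid\eta)$, which is positive for $v>0$.

Call a series positive if its coefficient matrix is positive semi-definite. Products of positive series are positive, because every truncation of such a series is a sum of terms $f(\zeta)f(\zeta')$. For $h>0$,
$$\mathcal M_{\sigma+h}=\sum_{j\ge0}(h\zeta\zeta')^j\mathcal M_\sigma^{\,j+1},\qquad \mathcal C_{v+h}=e^{h\zeta\zeta'}\mathcal C_v. \tag{20}$$
The three functions are thus non-decreasing. They are non-negative at $0$ by their definitions. As infima of continuous functions they are upper semi-continuous, and therefore right-continuous.

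Finally, the term $j=1$ in (20) is $h$ times the Gram series of the $\partial A_k$. If $d_0$ is the diameter of the support of $\mu_\sigma$, then
$$\iint(\partial q)^2d\mu_\sigma^{\otimes2}\ge\frac2{d_0^2}\operatorname{Var}_{\mu_\sigma}(q).$$
So $\mathcal M_{\sigma+h}\succeq(1+2h/d_0^2)\mathcal M_\sigma$ on the indices $k,l\ge1$. Passing from $\sigma$ to $\sigma+h$ therefore divides $\kappa_{S,2}-\mathcal E$ and $\kappa_2-\Psi$ by at least $1+2h/d_0^2$. Each of these differences is positive as soon as the linear term in (17) or (18) is non-zero. This proves the strict monotonicity. ∎

### C. The fixed point

For a subspace $U\subset\mathcal V_{\rm par}$, let $\operatorname{Ser}(U)$ be the span of the series compositions of at least two elements of $\mathbb R\mathsf y\oplus U$. For $U\subset\mathcal V_{\rm ser}$, define $\operatorname{Par}(U)$ in the same way with parallel compositions.

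**Lemma 7.** *If $U\subset\mathcal V_{\rm par}$ and $\sigma=d(\mathsf w,U)$, then*
$$d(\mathsf x,\operatorname{Ser}(U))=\Psi(\sigma),\qquad d\big(\mathsf s,\ \mathbb R\mathsf y\oplus U\oplus\operatorname{Ser}(U)\big)=\mathcal E(\sigma).$$
*If $U\subset\mathcal V_{\rm ser}$ and $v=d(\mathsf x,U)$, then $d(\mathsf w,\operatorname{Par}(U))=F(v)$.*

*Proof.* It suffices to treat finite-dimensional $U$. The general case follows by exhausting $U$ with such subspaces and using right-continuity.

Let $U\subset\mathcal V_{\rm par}$. Take an orthogonal projection $u$ of $\mathsf w$ on $U$, and put $a=\mathsf y-u=\mathsf x+(\mathsf w-u)$. Then $\mathbb R\mathsf y\oplus U=\mathbb Ra\oplus U$, and Lemma 5(a) gives
$$\chi(a)=1,\qquad\chi|_U=0,\qquad a\perp U,\qquad\langle a,a\rangle=\kappa_2+\sigma.$$

Consider a series composition of one or more factors, at least one of which lies in $U$. In its product (16) with a power $a^l$, the interval containing that factor has $\Omega=0$. Such a composition is thus orthogonal to all the $a^l$. By Lemma 5(b) it is also orthogonal to $\mathsf s$ and $\mathsf z$. Only the powers of $a$ therefore matter in the two distances.

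For these powers, Lemma 5(b) gives
$$\langle a^k,a^l\rangle=\mathcal M_{\sigma;kl},\qquad\langle\mathsf s,a^k\rangle=\kappa_{S,k+1},\qquad\langle\mathsf x,a^k\rangle=\kappa_{k+1}.$$
The first two claims are now (18) and (17).

For $U\subset\mathcal V_{\rm ser}$, let $u$ be a projection of $\mathsf x$ on $U$, and put $a=\mathsf y-u$. Then $a\perp U$ and $\langle a,a\rangle=\Delta+v$. By Lemma 5(c), only the parallel powers of $a$ matter. Their Gram matrix is $\mathcal C_v$, and their products with $\mathsf w$ are the $c_{k+1}$. The last claim is (19). ∎

The passage from $\mathsf y$ to $a$, followed by the use of Appell polynomials of degree at least two, is the polynomial counterpart of the divergence-free updates of OAMP [6, 5].

*End of the proof of Theorem 1.* Define
$$\mathcal S_0=\mathcal P_0=\{0\},\qquad\mathcal S_{t+1}=\operatorname{Ser}(\mathcal P_t),\qquad\mathcal P_{t+1}=\operatorname{Par}(\mathcal S_t).$$
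By Lemma 7 and (5), $d(\mathsf x,\mathcal S_t)=v_t$ and $d(\mathsf w,\mathcal P_t)=\sigma_t$. Every SP network is built in finitely many steps, so these spaces increase to $\mathcal V_{\rm ser}$ and $\mathcal V_{\rm par}$. Hence
$$d(\mathsf x,\mathcal V_{\rm ser})=v_*,\qquad d(\mathsf w,\mathcal V_{\rm par})=\sigma_*.$$
Lemma 7 with $U=\mathcal V_{\rm par}$ gives $d(\mathsf s,\mathcal V)=\mathcal E(\sigma_*)$. Together with (15), this is (6).

Let now $Z=0$, so that $\mathsf s=\mathsf x$. Work in the Hilbert completion and project orthogonally to $\mathcal S_t\oplus\mathcal P_t$. By Lemma 5(a), the images of $\mathsf x$ and $\mathsf w$ are orthogonal, with squared norms $v_t$ and $\sigma_t$. The image of $\mathsf y$ is their sum. Thus
$$d(\mathsf s,\ \mathbb R\mathsf y\oplus\mathcal S_t\oplus\mathcal P_t)=\frac{v_t\sigma_t}{v_t+\sigma_t}, \tag{21}$$
and it remains to let $t\to\infty$. ∎

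*The case $W=0$.* Let $S$ and $Z$ be invariant, and suppose as in [4] that $\mu_S\boxplus\mu_Z$ has infinite support. An optimal estimator is then equivariant. It is therefore a polynomial of degree at most $D$ in the matrix $Y$, with coefficients that depend on the traces of its powers [4, App. B]. Hence
$$\mathrm{MMSE}^{(n,D)}\ge\mathbb E\min_{\deg q\le D}\operatorname{tr}(S-q(Y))^2.$$
By asymptotic freeness and the invertibility of the limiting Hankel matrix, the inner minimum tends in probability to $\min_{\deg q\le D}\tau[(S-q(S+Z))^2]$. Fatou's lemma gives the lower bound, and the limiting minimizer attains it. So (6) holds with $\sigma_*=0$.

### D. Growing degrees

*Proof of Theorem 2.* Condition on the spectra of the invariant matrices, on the event described in (R). The three matrices remain independent and keep their invariances, and the quantitative form of Lemma 1 holds. The arguments of Secs. III and IV therefore apply to the conditional law, with the same limiting form $\langle\cdot,\cdot\rangle$.

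By (10) and (14), as long as $n\ge(CD)^{CD}$, every estimator of degree at most $D$ has conditional error at least
$$d(\mathsf s,\mathcal V_D)-(CD)^{CD}\varepsilon_n\ \ge\ \mathcal E(\sigma_*)-(CD)^{CD}n^{-\min(\delta,1/2)}.$$
For $D\le\gamma\log n/\log\log n$, one has $(CD)^{CD}\le n^{C\gamma+o(1)}$. Take $\gamma$ such that $C\gamma<\min(\delta,1/2)$. The conditioning event has probability tending to one and the error is non-negative, so
$$\liminf_n\mathrm{MMSE}^{(n,D_n)}\ge\mathcal E(\sigma_*).$$
Conversely, $\limsup_n\mathrm{MMSE}^{(n,D_n)}\le\mathrm{MMSE}^{(D)}$ for every fixed $D$, and (6) concludes the proof. ∎

## VI. Effects of a non-Gaussian noise

### A. Nested products are necessary

*Proof of Corollary 3.* The Gaussian law is determined by its moments, so $c_k\ne0$ for some $k\ge3$. By (19),
$$\sigma_*\le\sigma_1=F(v_0)<\Delta=\sigma_0.$$
Part (a) follows from the strict monotonicity of $\mathcal E$.

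For (b), note that $\mathcal S_1$ is spanned by the paths and $\mathcal P_1$ by the bundles, in both cases with at least two edges. By (7), the powers $y_{12}^p$ with $0\le p\le D$ span the same space as the constant and the polynomials of the bundles with at most $D$ edges. Appendix B shows that
$$\sqrt n\,(Y^p)_{12}=b_{\mathsf y^p}+\sum_{1\le k<p}O(1)\,b_{\mathsf y^k}+O_{L^2}(n^{-1/2}), \tag{22}$$
where $\mathsf y^k$ is the path with $k$ edges and the coefficients are deterministic.

Inverting this triangular system, we obtain a family that spans the estimators of (b) and lies within $O(n^{-1/2})$ of the constant, the paths and the bundles. By Lemma 3 the inverse of its Gram matrix is bounded. By (13), the best error of these estimators then tends to the squared distance from $\mathsf s$ to a subspace of $\mathbb R\mathsf y\oplus\mathcal S_1\oplus\mathcal P_1$. By (21), this is at least $v_1\sigma_1/(v_1+\sigma_1)$.

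Since $\mu_S$ is not semicircular, $\Psi$ is strictly increasing. Hence
$$v_*\le v_2=\Psi(\sigma_1)<\Psi(\sigma_0)=v_1.$$
Moreover $\sigma_*\le\sigma_1$, and $\sigma_1>0$ by Lemma 6. The strict inequality follows. ∎

### B. Example: Wishart signal and binary noise

*Proof of Theorem 4.* For large $n$ we have $r<n$. There are finitely many possible noise matrices $W'$, and
$$Y+\sqrt{r/n}\,\mathbb 1-W'=(nr)^{-1/2}\,\Xi\Xi^T+(W-W').$$
This matrix has rank at most $r$ when $W'=W$.

Fix $W$ and $W'\ne W$. Choose a unit vector $u$ with $u^T(W-W')u\ne0$, and an $n\times r$ matrix $V$ whose columns are orthonormal and orthogonal to $u$. Compress the matrix above to the span of $u$ and these columns. The determinant of the compression is a polynomial in $\Xi$, and it is non-zero at $\Xi=tV$ for large $t$. It is therefore almost surely non-zero, and the rank exceeds $r$. The rank thus identifies $W$, and hence $S$.

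To bound the low-degree error we prove
$$F(\Delta)\ge\tfrac34\Delta,\qquad\Psi(\tfrac34\Delta)\ge\Delta. \tag{23}$$

Let $m$ be the Bayes error for estimating $w\sim\nu$ in Gaussian noise of variance $\Delta$. Brown's identity $I(\nu*\mathcal N_\Delta)=1/\Delta-m/\Delta^2$ gives $F(\Delta)=\Delta m/(\Delta-m)$. The observation divided by $\sqrt\Delta$ has density $e^{-1/2}\cosh\eta$ with respect to $\mathcal N_1$, and the posterior variance is $\Delta/\cosh^2\eta$. Using $\cosh\eta\le e^{\eta^2/2}$, we get
$$\frac m\Delta=e^{-1/2}\int\frac{\mathcal N_1(d\eta)}{\cosh\eta}\ge\frac1{\sqrt{2e}}>\frac37 .$$
This is the first inequality of (23).

For the second, put $\sigma=3\Delta/4$. At a point $\lambda$ where $\mu_\sigma$ has positive density, the boundary value $g$ of its Cauchy transform is not real, and it solves
$$\lambda=\frac g{1-\sqrt\alpha\,g}+\sigma g+\frac1g.$$
Taking imaginary parts gives $|g|^{-2}=\sigma+|1-\sqrt\alpha\,g|^{-2}$. With $t=1/|g|$, it follows that
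$$t^2\ge\sigma+\frac{t^2}{(t+\sqrt\alpha)^2}.$$
Suppose that $t^2<7\Delta/4$. The hypothesis of the theorem then gives $(t+\sqrt\alpha)^2\le7/4$. So $t^2\ge7\sigma/3=7\Delta/4$, a contradiction. Thus $|g|^2\le4/(7\Delta)$, and (4) yields $\Psi(\sigma)\ge7\Delta/4-\sigma=\Delta$.

Since $v_0=1\ge\Delta$ and $\sigma_0=\Delta$, monotonicity and (23) give $v_t\ge\Delta$ and $\sigma_t\ge3\Delta/4$ for all $t$. Hence $v_*\sigma_*/(v_*+\sigma_*)\ge3\Delta/7$. ∎

## VII. Conclusions

For polynomial estimators of large but bounded degree, a Wigner noise of any law is as harmful as a Gaussian noise of variance $\sigma_*$. The effective variance is reached by nesting matrix products and entrywise products, and no other graph polynomial lowers the error further.

Several questions remain. Our range of degrees is limited by the factor $(CD)^{CD}$. In rank-one estimation, bounds matching message passing are known for polynomially large degrees [19, 20], and an analogue here would need a finer argument. We have not computed the unrestricted Bayes error, which by Theorem 4 can be strictly smaller than $\mathcal E(\sigma_*)$. That theorem concerns polynomials of low degree and does not exclude efficient algorithms of another kind. Finally, the additivity of cumulants is central to our proof, so the non-additive channels of [7] are not covered.

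## Appendix A. Proof of Lemma 1

### 1. Wishart matrices

The columns of $\Xi$ are independent, so for $k\ge2$
$$\operatorname{cum}_M(\beta)=r^{1-k/2}\operatorname{cum}\big(\xi_{i1}\xi_{j1},\ \{i,j\}\in\beta\big).$$
This vanishes by independence if $\beta$ is disconnected. It also vanishes if $\beta$ has a vertex of degree one, since each term of its expansion in moments then contains a factor $\mathbb E\xi_{11}=0$. For a simple cycle, every proper non-empty subset of edges has a vertex of degree one. The last cumulant then equals the full moment, which is $1$. This proves (a)–(c).

The quantitative form follows from $|\operatorname{cum}(\eta_1,\dots,\eta_k)|\le k^k\prod_i\|\eta_i\|_{L^k}$, from $\|\xi_{11}\|_{L^{2k}}\le Ck$, and from the assumed rate for $n/r$. The same inequality bounds the cumulants of $\nu$ and $\nu_{\rm d}$ under (R).

### 2. Invariant matrices

Estimates of this kind are known when limit distributions of all orders exist [13, 8]. We give a proof under (1).

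Consider $k$ factors $M_{i_1i_2},\dots,M_{i_{2k-1}i_{2k}}$, and let $\mathfrak e=\{\{1,2\},\dots,\{2k-1,2k\}\}$. For two pairings of $[2k]$, let $\#(\mathfrak p,\mathfrak q)$ be the number of cycles they form together. Put $\ell(\mathfrak p)=\#(\mathfrak p,\mathfrak e)$.

Orthogonally invariant tensors are linear combinations of the tensors $\delta_{\mathfrak p}(i)=\prod_{\{a,b\}\in\mathfrak p}\delta_{i_ai_b}$ (see [21]). Hence
$$\operatorname{cum}(M_{i_1i_2},\dots,M_{i_{2k-1}i_{2k}})=\sum_{\mathfrak p}\mathsf K(\mathfrak p)\,\delta_{\mathfrak p}(i).$$
For $n\ge k$, the coefficient $\mathsf K(\mathfrak p)$ is the value of this cumulant at indices whose only equalities are those of $\mathfrak p$. We shall prove
$$n^{k-1}\mathsf K(\mathfrak p)\to\kappa_{M,k}\ \text{ if }\ell(\mathfrak p)=1,\qquad\mathsf K(\mathfrak p)=O(n^{-k})\ \text{ if }\ell(\mathfrak p)\ge2. \tag{A1}$$
This implies the lemma. Indeed, no pairing contributes if $\beta$ has a vertex of odd degree. Only pairings with $\ell\ge2$ contribute if $\beta$ is disconnected. Exactly one pairing, with $\ell=1$, contributes for a simple cycle.

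Contracting the $k$ factors with $\delta_{\mathfrak q}$ produces a product of $\ell=\ell(\mathfrak q)$ traces $\operatorname{Tr}M^{p_1},\dots,\operatorname{Tr}M^{p_\ell}$. The Leonov–Shiryaev formula for cumulants of products [22] gives
$$\operatorname{cum}(\operatorname{Tr}M^{p_1},\dots,\operatorname{Tr}M^{p_\ell})=\sum_{\pi}\sum_{\mathfrak p}n^{\#(\mathfrak p,\mathfrak q)}\prod_{\beta\in\pi}\mathsf K(\mathfrak p|_\beta). \tag{A2}$$
Here $\pi$ runs over the partitions of the $k$ factors that connect all the traces, and $\mathfrak p$ over the pairings that respect the blocks of $\pi$. By (1), the left side is $O(n)$ if $\ell=1$ and $O(1)$ otherwise.

We first prove the orders of magnitude in (A1), by induction on $k$. Call a cycle of $(\mathfrak p,\mathfrak e)$ *full* if it is an entire block of $\pi$. By the induction hypothesis, a term of (A2) with at least two blocks is $O(n^\vartheta)$, where
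$$\vartheta=\#(\mathfrak p,\mathfrak q)-k+\#\{\text{full cycles}\}.$$

Split $[2k]$ into the orbits $o$ of the three pairings $\mathfrak e,\mathfrak p,\mathfrak q$. For an orbit with $2k_o$ points, take one triangle for each point and glue the three sides according to the three pairings. This gives a closed connected surface with $2k_o$ faces and $3k_o$ edges. It has one vertex for each cycle formed by two of the pairings. Its Euler characteristic is at most two, so
$$\#_o(\mathfrak p,\mathfrak q)+\ell_o(\mathfrak p)+\ell_o(\mathfrak q)-k_o\le2.$$
Let $h_o$ be the number of cycles of $(\mathfrak p,\mathfrak e)$ in $o$ that are not full. Summing over the orbits gives
$$\vartheta\le\sum_o\big(2-\ell_o(\mathfrak q)-h_o\big).$$
If there are several orbits, then $h_o\ge1$ for each of them, because $\pi$ connects the traces. In that case $\vartheta\le0$. If there is one orbit, then $\vartheta\le2-\ell(\mathfrak q)-h_o$.

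Consequently, the one-block part of (A2), which is $\sum_{\mathfrak p}n^{\#(\mathfrak p,\mathfrak q)}\mathsf K(\mathfrak p)$, is $O(n)$ if $\ell(\mathfrak q)=1$ and $O(1)$ otherwise. The matrix $(n^{\#(\mathfrak p,\mathfrak q)})$ equals $n^k(\mathrm{Id}+O(1/n))$. Inverting it gives $\mathsf K(\mathfrak p)=O(n^{1-k})$ if $\ell(\mathfrak p)=1$, and $O(n^{-k})$ otherwise. This closes the induction.

To identify the limit, let $\hat\kappa_k$ be the common value of $n^{k-1}\mathsf K(\mathfrak p)$ for $\ell(\mathfrak p)=1$. Take $\ell(\mathfrak q)=1$ in (A2). The terms with $\vartheta=1$ are those in which every cycle is full and the surface is a sphere. A sphere is orientable, so $\mathfrak p$ pairs row indices with column indices along the trace. It then defines a permutation of the $k$ factors of genus zero, and such permutations correspond bijectively to non-crossing partitions [23, Lecture 23]. Hence
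$$\mathbb E\operatorname{tr}M^k=\sum_{\pi\in NC(k)}\prod_{\beta\in\pi}\hat\kappa_{|\beta|}+O(1/n).$$
By induction $\hat\kappa_k\to\kappa_{M,k}$, which completes the proof of (A1).

### 3. Quantitative bounds for a fixed spectrum

We use the rational dependence on the dimension, in the spirit of the polynomial method of [24]. Let $M$ be invariant with a deterministic spectrum in $[-L_0,L_0]$, where we may assume $L_0\ge1$. Let $\hat\mu$ be its empirical spectral law, with moments $m_p$.

Write the moment tensor of the $k$ factors as $\sum_{\mathfrak p}\mathsf M(\mathfrak p)\delta_{\mathfrak p}$. At $N=n$ we have
$$\sum_{\mathfrak p}N^{\#(\mathfrak p,\mathfrak q)}\mathsf M(\mathfrak p)=N^{\ell(\mathfrak q)}\prod_jm_{p_j},\qquad
\mathsf K(\mathfrak p)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{\beta\in\pi}\mathsf M(\mathfrak p|_\beta),$$
where $\pi$ runs over the partitions respected by $\mathfrak p$. With the $m_p$ held fixed, these equations define $\mathsf M$ and $\mathsf K$ as rational functions of $N\in\mathbb C$.

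We have $\sum_{\mathfrak p}|N|^{\#(\mathfrak p,\mathfrak q)}=\prod_{j=0}^{k-1}(|N|+2j)$. For $|N|\ge4k^2$, the off-diagonal terms in each row of the linear system therefore sum in modulus to at most $(e^{1/4}-1)|N|^k<|N|^k/2$. In this region the functions have no poles, and
$$|\mathsf M(\mathfrak p)|\le2L_0^k,\qquad|\mathsf K(\mathfrak p)|\le(2L_0k)^k.$$

Let $f(N)=N^{k-1}\mathsf K(\mathfrak p)$ if $\ell(\mathfrak p)=1$, and $f(N)=N^k\mathsf K(\mathfrak p)$ otherwise. Repeating every eigenvalue $j$ times gives invariant matrices of size $jn$ with the same moments $m_p$ and no trace fluctuations. By (A1), $f(jn)$ is bounded as $j\to\infty$. Being rational, $f$ is then holomorphic at infinity. If $\ell(\mathfrak p)=1$, its value there is the $k$-th free cumulant of $\hat\mu$.

The maximum principle on $|N|\ge4k^2$ and the Schwarz lemma in the variable $1/N$ now give, for $n\ge4k^2$,
$$|f(n)|\le(8L_0k^3)^k,\qquad|f(n)-f(\infty)|\le\frac{8k^2}n\,(8L_0k^3)^k.$$

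Under (R), the $p$-th moments of $\hat\mu$ and $\mu_M$ differ by at most $pL_0^{p-1}n^{-\delta}$. The $k$-th free cumulant is a sum of at most $4^k$ products of moments, with coefficients bounded by $4^k$. So the $k$-th free cumulants of $\hat\mu$ and $\mu_M$ differ by at most $C^kn^{-\delta}$. Summing over the at most $(2k)^k$ pairings proves the last statement of Lemma 1. ∎

## Appendix B. Matrix powers in the Wick basis

We prove (22) for fixed $p$. Let $\operatorname{rk}(\beta)$ be the number of edges in a spanning forest of a multigraph $\beta$.

The joint cumulant of the unscaled entries $Y_f$, $f\in\beta$, is $O(n^{-\operatorname{rk}(\beta)})$. It is smaller by a further factor $n^{-1/2}$ if $\beta$ has a vertex of odd degree. To check this, consider the non-zero contributions when $\beta$ has $k$ edges.

* For $S$ or $Z$, with $k\ge2$ and $\beta$ connected, the cumulant is $O(n^{1-k})$. Here $\operatorname{rk}(\beta)\le k-1$, with equality only for a cycle.
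* For $S$ or $Z$ with $\beta$ disconnected, it is $O(n^{-k})$, and $\operatorname{rk}(\beta)\le k-2$.
* For $W$, with $k\ge2$, it is $O(n^{-k/2})$, and $\beta$ is a multiple edge or a multiple loop.
* For $k=1$, the mean is zero off the diagonal and $O(1)$ on it.

Expand $(Y^p)_{12}$ over walks, and group the walks according to the network $T$ they trace. This network is connected, so $\operatorname{rk}(T)=\iota(T)+1$. Its vertices of odd degree are exactly the terminals.

Apply (7) and expand the expectations in cumulants. Each term is specified by a subnetwork $G$ of $T$ and a partition of the remaining edges into blocks $\beta$. It contributes to $\sqrt n\,(Y^p)_{12}$ the polynomial $b_G$ multiplied by a coefficient $O(n^\vartheta)$, where
$$\vartheta=\frac12+\iota(T)-\frac{\iota(G)+|G|}2-\sum_\beta\operatorname{rk}(\beta)\ \le\ \operatorname{rk}(G)-\frac{|G|+\iota(G)+1}2\ \le\ 0 .$$
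The first inequality uses $\operatorname{rk}(T)\le\operatorname{rk}(G)+\sum_\beta\operatorname{rk}(\beta)$. The second uses $\operatorname{rk}(G)\le\min(|G|,\iota(G)+1)$.

The coefficient is thus $O(n^{-1/2})$, unless $G$ is a tree containing both terminals and all blocks have even degrees. In that case the only vertices of odd degree in $G$ are the terminals, so $G$ is a path between them. The path with $p$ edges appears with coefficient one. Since every $b_G$ is bounded in $L^2$ by Lemma 2, this proves (22). ∎
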